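# Safe Zeroth-Order Convex Optimization Using Short Cutting-Plane Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in $\mathbb R^d$ whose smooth constraints can only be evaluated at feasible points. Guo, Jiang, Kamgarpour and Ferrari-Trecate gave a method whose objective values tend to the minimum, but proved neither a rate for these values nor convergence of the iterates. We give a deterministic method that converges linearly in the number of iterations. Its samples are strictly feasible, converge to a minimizer, and trace a path of length $O(\sqrt{d\log 2d})$ times the radius of the problem. The smoothness constants affect the number of samples only through an additive term $O((d\log 2d)^{3/4}\sqrt\kappa)$, where $\kappa$ is their normalized maximum. This term does not depend on the accuracy. We prove that, at high accuracy, both this term and the path length are optimal among deterministic safe methods, up to powers of $\log 2d$.

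## I. Introduction

When a controller or a process is tuned by experiment, the constraints are often known only through measurements, and each measurement must respect them. We call a method *safe* if all its samples are feasible. Two costs matter in this setting: the number of samples and the distance travelled between them.

Safe methods have been built from Gaussian process models [1], logarithmic barriers [2] and primal-dual updates [3]. The bounds in [2], [3], which allow noise, are polynomial in the inverse accuracy $1/\epsilon$. The closest work to ours is that of Guo et al. [4], extended to non-convex problems in [5]. Their method, SZO-QQ, optimizes over feasible sets defined by quadratic upper models. Theorems 2 and 3 of [4] show that the objective values are non-increasing and that, under a constraint qualification, all accumulation points are optimal. A footnote there observes that $\sum_k\|x_{k+1}-x_k\|<\infty$ would give convergence of the iterates, but that only square summability is proved.

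With exact gradients, SZO-QQ is a moving balls method [6]. Such methods have an $O(1/k)$ rate on convex problems [7], and their iterates have also been analyzed under semialgebraic or Kurdyka–Łojasiewicz assumptions [8], [9]. For gradient descent on general smooth convex functions, [10] gives a path length bound of order $2^{O(d\log d)}$.

Faster methods are available if infeasible samples are allowed. Acceleration needs $O(\epsilon^{-1/2})$ gradients [11]. Cutting-plane methods need $d^2$ function values up to logarithmic factors [12], [13], and nearly quadratic lower bounds are known [14]. We ask how much safety adds to the cost of a cutting-plane method.

*Contributions:*

1. We give a safe method with monotone objective values and a linear rate, whose entire sample sequence converges along a path of length $O(\sqrt{d\log 2d})$ times the radius. Only Assumptions 1–3 of [4] are needed.
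2. We show that the smoothness constants contribute $O((d\log 2d)^{3/4}\sqrt\kappa)$ samples over the whole infinite run.
3. We prove lower bounds $\Omega(\sqrt d)$ and $\Omega(d^{3/4}\sqrt\kappa)$ for these two quantities.

Several tools are borrowed. Centroid cuts are due to Levin and Newman [15]. Gaussian-weighted centroids of thickened sets, recursion to smaller scales and the order $\sqrt{d\log d}$ come from nested convex body chasing [16], [17], where the lower bound $\sqrt d$ is classical [18]. Our lower bound uses a resisting oracle [19] and local smoothing [20]. To our knowledge, the new elements are the safe walk of Theorem 1, a recursion that combines summable square roots of the steps with a linear rate, and the counting argument of Theorem 4.

*Notations:* The norm is Euclidean and $e_j$ is the $j$-th coordinate vector. The closed ball of radius $r$ around $x$ is $\mathcal B_r(x)$. We write $\mathcal B=\mathcal B_1(0)$ and $\omega_d=\operatorname{vol}\mathcal B$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only absolute constants.

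## II. Problem Formulation

Consider
$$
f^*=\min_{x\in\Omega}f_0(x),\qquad \Omega=\{x\in\mathbb R^d: f_i(x)\le0,\ i=1,\dots,m\},\tag{1}
$$
where $f_1,\dots,f_m$ are convex and unknown. A *sample* at $x$ returns their exact values. As in [4], the objective $f_0(x)=c^\top x$ is known, since an unknown convex objective can be moved into an epigraph constraint. We take $c\ne0$.

**Assumption 1.** For known constants $L_i,M_i>0$, each $f_i$ with $i\ge1$ is $L_i$-Lipschitz and has an $M_i$-Lipschitz gradient.

**Assumption 2.** A point $x_0$ with $f_i(x_0)<0$ for all $i\ge1$ is given.

**Assumption 3.** The set $\mathcal P=\{x\in\Omega:f_0(x)\le f_0(x_0)\}$ is bounded.

The algorithm takes a radius $D>0$ as input. Define
$$
\kappa=\max\Big\{1,\max_i\frac{M_iD^2}{|f_i(x_0)|}\Big\},\quad
\Lambda=\max\Big\{1,\max_i\frac{L_iD}{|f_i(x_0)|}\Big\},\quad
f_D^*=\min_{\Omega\cap\mathcal B_D(x_0)}f_0 .
$$

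**Remark 1.** We have $f_D^*=f^*$ whenever $\mathcal B_D(x_0)$ contains a minimizer. Corollary 1 removes the need to know such a radius.

## III. The Proposed Zeroth-Order Algorithm

In the algorithms and their analysis, we translate and rescale so that
$$x_0=0,\qquad D=1,\qquad \|c\|=1,\qquad f_i(0)=-1\quad(i\ge1).$$
Each constraint is then $\Lambda$-Lipschitz with a $\kappa$-Lipschitz gradient. The *slack* $\sigma(x)=\min_{i\ge1}(-f_i(x))$ is concave. If $\sigma(x)>0$, every point within distance $\sigma(x)/(2\Lambda)$ of $x$ is strictly feasible.

Gradients are estimated by $\nabla^\nu f_i(x)=\sum_{j}\nu^{-1}\big(f_i(x+\nu e_j)-f_i(x)\big)e_j$.

**Lemma 1** ([21]; see also [4, Lemma 1]). *For $\nu>0$, we have $\|\nabla^\nu f_i(x)-\nabla f_i(x)\|\le\sqrt d\,\kappa\nu/2$.*

### A. Safe cut construction

A cutting-plane method asks for cuts at *targets* $y_1,y_2,\dots$, which may be infeasible. We follow the targets with a feasible point $p$ whose slack is at least half its distance to the current target. Put $p_0=y_0=0$ and $\Delta_k=\|y_k-y_{k-1}\|$.

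**Algorithm 1: safe walk at iteration $k\ge1$**

*Input:* a target $y_k$ and a tolerance $\eta_k$. *Output:* a point $p_k$ and a half-space $H_k$.

1. Set $t=\min\{1,\Delta_k\}$ and $p=q=(1-t)p_{k-1}$. Sample $p$.
2. While $\ell:=\|y_k-p\|>\eta_k$:
   - (a) Let $u=(y_k-p)/\ell$, and let $\bar\tau>0$ solve $\bar\tau+2\kappa\bar\tau^2=\ell$. Set
   $$\tau=\min\{\bar\tau,\ \|p-q\|+k^{-2}\},\qquad \tau_0=\min\{\tau,\ \sigma(p)/(2\Lambda)\}.$$
   - (b) First for $\tau'=\tau_0$ and then for $\tau'=\tau$, sample $p'=p+\tau'u$ and compute
   $$\beta_i=f_i(p)+\ell\,\frac{f_i(p')-f_i(p)}{\tau'},\qquad i=1,\dots,m.$$
   As soon as some $\beta_i$ is positive, go to Step 4 with this $i$ and $p'$.
   - (c) Accept the step: $p\leftarrow p+\tau u$.
3. Return $p_k=p$ and $H_k=\{x:f_0(x)\le f_0(p)\}$.
4. Set $\nu=\min\{\sigma(p')/(2\Lambda),\ \beta_i/(3\kappa\sqrt d),\ 1/(dk^2)\}$. Return $p_k=p$ and
$$H_k=\{x:f_i(p')+\nabla^\nu f_i(p')^\top(x-p')\le\beta_i/3\}.$$

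Let $z_0=x_0,z_1,z_2,\dots$ list all samples in order, including those used for finite differences.

**Theorem 1.** *Suppose that $\|y_k\|<1$ and $0<\eta_k\le1/4$ for all $k$. Under Assumptions 1 and 2:*

1. *every sample is strictly feasible, and $\|p_k\|<1$;*
2. *for each $k$ there is a unit vector $v$ such that*
$$\{x\in\Omega\cap\mathcal B:f_0(x)\le f_0(p_k)\}\subseteq H_k\subseteq\{x:v^\top(x-y_k)\le\eta_k\};$$
3. *$\sum_t\|z_{t+1}-z_t\|\le7+7\sum_k\Delta_k$;*
4. *the number of samples in the first $T$ iterations is*
$$O\Big(\sum_{k\le T}\big(d+\log k+\log\log(1/\eta_k)\big)+\sqrt\kappa\sum_{k\le T}\sqrt{\Delta_k}\Big).$$

**Proof.** *Point 1.* The points $p$ and $p'$ are convex combinations of $0$ and targets, so their norms are below $1$. We show by induction that
$$\sigma(p)>0,\qquad \sigma(p)\ge\ell/2,\tag{2}$$
where $\ell$ is the distance from $p$ to the current target. This holds initially.

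Let $\ell^-=\|y_{k-1}-p_{k-1}\|$. After Step 1,
$$\ell\le(1-t)\ell^-+2t\le\ell^-+2\Delta_k.\tag{3}$$
For $t=\Delta_k$, this follows from the triangle inequality and $\|y_{k-1}\|\le1$. For $t=1$, it follows from $p=0$. Concavity gives $\sigma(p)\ge(1-t)\sigma(p_{k-1})+t$, so Step 1 preserves (2).

In Step 2, the point $p+\tau_0u$ is strictly feasible by the choice of $\tau_0$. Suppose that all $\beta_i\le0$ there. By convexity, $\nabla f_i(p)^\top u\le-f_i(p)/\ell$. Since $\ell-\tau\ge2\kappa\tau^2$, we obtain
$$
f_i(p+\tau u)\le\Big(1-\frac\tau\ell\Big)f_i(p)+\frac{\kappa\tau^2}2
\le-\frac{\ell-\tau}2+\frac{\kappa\tau^2}2<0 .
$$
Thus the second sample is strictly feasible as well. If all $\beta_i\le0$ at this sample too, then
$$f_i(p+\tau u)\le(1-\tau/\ell)f_i(p)\le-(\ell-\tau)/2,$$
so an accepted step preserves (2). The samples in Step 4 are strictly feasible by the choice of $\nu$.

*Point 2.* In Step 3, take $v=c$. In Step 4, let $\lambda(x)=f_i(p')+\nabla f_i(p')^\top(x-p')$. Convexity gives $\lambda\le0$ on $\Omega$. It also gives $\nabla f_i(p')^\top u\ge(f_i(p')-f_i(p))/\tau'$, and hence $\lambda(y_k)\ge\beta_i$. By Lemma 1, replacing the gradient by its estimate changes $\lambda$ by at most $\beta_i/3$ on $\mathcal B$. Therefore $H_k$ contains $\Omega\cap\mathcal B$ and excludes $y_k$.

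*Point 3.* Let $w_k$ be the total length of the accepted steps in iteration $k$. Each accepted step reduces $\ell$ by its length, so (3) gives $\sum_kw_k\le2\sum_k\Delta_k$.

Step 1 moves by at most $\Delta_k$. The first sample of an accepted step lies on that step. A rejected step has length at most $w_k+k^{-2}$, and the finite differences add at most $2d\nu\le2k^{-2}$. The path from $p_{k-1}$ through the samples of iteration $k$ to $p_k$ therefore has length at most $\Delta_k+3w_k+4k^{-2}$. Summing over $k$ proves the claim.

*Point 4.* An iteration uses two samples per accepted step and at most $d+3$ others. Accepted steps are of three kinds.

- If $\tau<\bar\tau$, the step doubles $\|p-q\|+k^{-2}$, which never exceeds $3$. This occurs at most $\log_2(3k^2)$ times in iteration $k$.
- If $\tau=\bar\tau$ and $\kappa\ell<1/4$, the new distance $\ell^+=2\kappa\bar\tau^2$ satisfies $2\kappa\ell^+\le(2\kappa\ell)^2$. After $j$ such steps, $\ell\le2^{-2^j}$. This occurs $O(1+\log\log(1/\eta_k))$ times in iteration $k$.
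- If $\tau=\bar\tau$ and $\kappa\ell\ge1/4$, write $\bar\tau=\theta\sqrt{\ell/\kappa}$. The equation for $\bar\tau$ gives $2\theta+2\theta^2\ge1$, so $\theta\ge1/3$. The step then reduces $\sqrt\ell$ by at least $1/(6\sqrt\kappa)$.

By (3), $\sqrt\ell$ increases by at most $\sqrt{2\Delta_k}$ at the start of iteration $k$, and it never increases otherwise. Hence the first $T$ iterations contain at most $6\sqrt{2\kappa}\sum_{k\le T}\sqrt{\Delta_k}$ steps of the third kind. ∎

### B. The proposed algorithm

In view of Theorem 1, we need targets that shrink the localization set geometrically while keeping $\sum_k\sqrt{\Delta_k}$ small. Set
$$s=(4d)^{-8},\qquad \alpha=d\log(2/s),\qquad b_j=\lceil42\alpha^2(j+1)\rceil .\tag{4}$$
Thus $\alpha=O(d\log 2d)$. For a convex body $S$, define its weighted mass and weighted centroid by
$$W(S)=\int_Se^{-\alpha\|x\|^2/2}dx,\qquad \operatorname{cg}(S)=\frac1{W(S)}\int_Sx\,e^{-\alpha\|x\|^2/2}dx .$$

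**Algorithm 2: Safe Zeroth-Order Cutting Planes (SZO-CP)**

Initialize the global variables $K=\mathcal B$ and $k=0$, and call $\mathrm{Search}(0,0)$.

The call $\mathrm{Search}(a,j)$ has *depth* $j$ and radius $r=s^j$. It proceeds as follows.

1. If $j\ge1$, repeat the following iteration while $K\cap\mathcal B_r(a)\ne\emptyset$, but at most $b_j$ times:
   - (a) Increase $k$ by one and let $Q=K\cap\mathcal B_{2r}(a)$.
   - (b) Run Algorithm 1 with $y_k$ the ordinary centroid of $Q$ and $\eta_k=\operatorname{vol}(Q)/(15d\,\omega_d)$.
   - (c) Replace $K$ by $K\cap H_k$. Set $x_k=p_k$ if $f_0(p_k)<f_0(x_{k-1})$, and $x_k=x_{k-1}$ otherwise.
2. While $K\cap\mathcal B_r(a)\ne\emptyset$, form $S=(K\cap\mathcal B_r(a))+\mathcal B_{rs}(0)$ and call $\mathrm{Search}(\operatorname{cg}(S),j+1)$.

We refer to the iterations in Step 1 as the *own iterations* of the call, and to the calls in Step 2 as its *children*. A call returns only when its ball has been cut away, which makes long moves rare. The own iterations provide the volume reduction.

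**Remark 2.** We count samples and allow exact computation between them, as in the classical centroid method. SZO-CP needs much more computation per iteration than SZO-QQ. We make no claim about running time or noisy measurements.

## IV. Theoretical Convergence Analysis

### A. Samples converging to a minimizer

The results of this section are stated in the original units.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 has the following properties for every $D>0$:*

1. *all samples are strictly feasible, and $f_0(x_k)$ is non-increasing;*
2. *the iterates and the samples converge to the same minimizer of $f_0$ over $\Omega\cap\mathcal B_D(x_0)$, and*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\sum_{t\ge0}\|z_{t+1}-z_t\|=O\big(D\sqrt{d\log 2d}\big);$$
3. *for every $k$,*
$$f_0(x_k)-f_D^*\le2\Lambda\|c\|D\,\exp\Big(-\frac{k-42\alpha^2}{5d}\Big).$$

The proof is in Appendix D. It rests on two estimates for the normalized targets (Lemma 3),
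$$\sum_{k\ge1}\Delta_k=O(\alpha^{1/2}),\qquad\sum_{k\ge1}\sqrt{\Delta_k}=O(\alpha^{3/4}),\tag{5}$$
and on the geometric decay of $\operatorname{vol}K$ (Lemma 4).

### B. Sample complexity analysis

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $T=\lceil5d\log(2\Lambda/\epsilon)+42\alpha^2\rceil$. Under Assumptions 1 and 2, Algorithm 2 reaches $f_0(x_k)-f_D^*\le\epsilon\|c\|D$ within $T$ iterations, using*
$$O\Big(T(d+\log T)+(d\log 2d)^{3/4}\sqrt\kappa\Big)\tag{6}$$
*samples.*

**Proof.** By Theorem 2, the first such index $k_\epsilon$ is at most $T$. Iteration $k$ belongs to a call of depth at most $k$, because every call of positive depth starts with an own iteration. For $k\le k_\epsilon$, points 1 and 2 of Lemma 2 in Appendix A give
$$\log(1/\eta_k)\le\log(15d)+k\alpha+d\log(2\Lambda/\epsilon)=O(T^2).$$
Now combine (5) with point 4 of Theorem 1. ∎

In particular, if $\log\log(2\Lambda/\epsilon)\le d$, the bound (6) reads
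$$O\Big(d^2\log(2\Lambda/\epsilon)+d^3\log^2(2d)+(d\log 2d)^{3/4}\sqrt\kappa\Big).$$

The next result, proved in Appendix E, uses no information beyond that required by SZO-QQ.

**Corollary 1.** *Under Assumptions 1–3, let $D_*=\max_{x\in\mathcal P}\|x-x_0\|$, and define $\kappa,\Lambda,T$ with $D=D_*$. A restarted version of Algorithm 2, which does not know $D_*$, has non-increasing objective values and strictly feasible samples. The samples converge to a minimizer of (1) along a path of length $O(D_*\sqrt{d\log 2d})$. For every $0<\epsilon\le1/2$, the method reaches $f_0(x_k)-f^*\le\epsilon\|c\|D_*$ using*
$$O\Big(T(d+\log T)\log(2\Lambda)+(d\log 2d)^{3/4}\sqrt\kappa\Big)$$
*samples.*

### C. Lower bounds for safe methods

Let $\mathcal C(d,M)$ be the class of problems satisfying Assumptions 1–3 with
$$m=1,\quad c=x_0=e_d,\quad M_1=M,\quad L_1=\sqrt M,\quad -1\le f_1(x_0)\le-\tfrac12,\quad \mathcal P\subseteq\mathcal B_3(x_0).$$
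For $D=3$ and $M\ge1$, these problems have $9M\le\kappa\le18M$ and $\Lambda\le6\sqrt M$. We count the output of a method as one of its samples.

**Theorem 4.** *Let $n$ be an integer with $1\le n\le d/2$, and let $M\ge2^{14}\sqrt n$ and $\epsilon\le8^{-n-1}$. Consider a deterministic method that starts at $x_0$ and is safe on $\mathcal C(d,M)$. It may receive the gradient with each sample. There is a problem in $\mathcal C(d,M)$ on which the method cannot produce a sample $z$ with $f_0(z)-f^*\le3\epsilon$ without*

1. *taking at least $n^{3/4}\sqrt M/512$ samples, and*
2. *travelling a distance of at least $\sqrt n/4$.*

*Sketch of the proof.* An adversary hides $n$ orthogonal directions. It reveals a new one only when a sample leaves a neighborhood of a subspace spanned by certain earlier samples. Safety keeps each sample close to the convex hull of its predecessors. A potential function then shows that each exit costs $\Omega(n^{-1/4}\sqrt M)$ samples on average. The full proof is in Appendix F.

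To compare the bounds, let $N^*(d,M,\epsilon)$ be the least worst-case number of samples with which a deterministic safe method reaches gap $3\epsilon$ on $\mathcal C(d,M)$. Take $n=\lfloor d/2\rfloor$. For all $d\ge2$ and all $\epsilon\le8^{-d}$, Theorems 3 and 4 give
$$
C_1d^{3/4}\le\liminf_{M\to\infty}\frac{N^*(d,M,\epsilon)}{\sqrt M}\le\limsup_{M\to\infty}\frac{N^*(d,M,\epsilon)}{\sqrt M}\le C_2(d\log 2d)^{3/4},
$$
with absolute constants $C_1,C_2>0$. Likewise, the path length in Theorem 2 is optimal up to a factor $O(\sqrt{\log 2d})$.

## V. Conclusions

Under the assumptions of [4], safe sampling is compatible with a linear rate and with convergence of all samples along a path of nearly optimal length. The curvature of the constraints costs a number of samples that is bounded independently of the accuracy. At high accuracy, this number is of order $d^{3/4}\sqrt\kappa$ up to logarithms of $d$.

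We have not determined this cost at moderate accuracy or for randomized methods. We also do not know whether the start-up term $d^3\log^2(2d)$ can be removed while the other bounds are kept.

## Appendix

We use two published facts.

**(F1)** For a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$ [22].

**(F2)** A probability density proportional to $e^{\theta^\top x-\alpha\|x\|^2/2}$ on a convex body has covariance at most $\alpha^{-1}I$ [23].

Appendices A–D use the normalization of Section III. We write $K_k$ for the set $K$ after iteration $k$, and $\epsilon_k=f_0(x_k)-f_D^*$.

### A. Statement and proof of Lemma 2

**Lemma 2.** *Algorithm 2 is well defined and performs infinitely many iterations. Moreover:*

1. *$0<\epsilon_k\le1$ and $\operatorname{vol}K_k\ge(\epsilon_k/(2\Lambda))^d\omega_d$;*
2. *if $K$ meets $\mathcal B_r(a)$ and $r\le1$, then $\operatorname{vol}(K\cap\mathcal B_{2r}(a))\ge(r/2)^d\operatorname{vol}K$;*
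3. *in every iteration, $\operatorname{vol}(Q\cap H_k)\le\frac23\operatorname{vol}Q$.*

**Proof.** Suppose that the first $k$ iterations satisfy the hypotheses of Theorem 1. Then $x_k$ is an interior point of $\Omega\cap\mathcal B$, so $\epsilon_k>0$. Also $\epsilon_k\le\epsilon_0\le1$.

Let $x^*$ minimize $f_0$ over $\Omega\cap\mathcal B$. The ball
$$(1-\epsilon_k/2)x^*+(\epsilon_k/2)\mathcal B_{1/\Lambda}(0)$$
lies in $\Omega\cap\mathcal B$, and $f_0\le f_0(x_k)$ on it. By point 2 of Theorem 1, no cut has removed any of it. This proves point 1.

For point 2, shrink $K$ by the factor $r/2$ about a point of $K\cap\mathcal B_r(a)$. Since $K$ has diameter at most $2$, the image lies in $K\cap\mathcal B_{2r}(a)$.

The next set $Q\subseteq\mathcal B$ therefore has positive volume. Its centroid has norm below $1$, and $0<\eta_{k+1}\le1/15$, so the induction continues. Since $K$ is never empty, the root call never returns. Each child is centered at a point of $K+\mathcal B_{rs}(0)$, so its ball meets $K$ and it starts with an own iteration. Hence there are infinitely many iterations.

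For point 3, note that $\mathcal B$ contains a double cone of volume $2\omega_{d-1}/d$. A slab of width $\eta_k$ thus meets $\mathcal B$ in volume at most $\eta_kd\,\omega_d/2=\operatorname{vol}(Q)/30$. By (F1) and point 2 of Theorem 1, the cut retains a fraction at most $1-1/e+1/30<2/3$ of $Q$. ∎

### B. Statement and proof of Lemma 3

**Lemma 3.** *Every call has at most $7\alpha$ children, and (5) holds.*

**Proof.** *Number of children.* Let $S_1\supseteq S_2\supseteq\cdots$ be the sets formed in Step 2 of a call of radius $r$. Each lies in $\mathcal B_{2r}(a)\cap\mathcal B_2(0)$ and contains a ball of radius $rs$. Therefore
$$\log\frac{W(S_1)}{W(S_t)}\le2\alpha+d\log(2/s)=3\alpha.\tag{7}$$

Put $a_t=\operatorname{cg}(S_t)$. When the $t$-th child returns, $K$ misses $\mathcal B_{rs}(a_t)$, so $a_t\notin S_{t+1}$. Separation and (F1) give $W(S_{t+1})\le(1-1/e)W(S_t)$. By (7), the number of children is at most $1+6.6\alpha$. This is at most $7\alpha$ because $\alpha>11$.

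*Movement of the centers.* By (F2), the log-Laplace transform of the normalized weighted measure on $S_t$ has Hessian at most $\alpha^{-1}I$. Since $S_{t+1}\subseteq S_t$, Jensen's inequality gives, for every $\theta\in\mathbb R^d$,
$$\theta^\top(a_{t+1}-a_t)\le\log\frac{W(S_t)}{W(S_{t+1})}+\frac{\|\theta\|^2}{2\alpha}.$$
Take $\theta=\alpha(a_{t+1}-a_t)$ and sum using (7). This yields $\sum_t\|a_{t+1}-a_t\|^2\le6$. For $\gamma\in\{1/2,1\}$, Hölder's inequality then gives
$$\sum_t\|a_{t+1}-a_t\|^\gamma\le6^{\gamma/2}(7\alpha)^{1-\gamma/2}.\tag{8}$$

*Movement of the targets.* All targets generated by a call and its descendants lie in $\mathcal B_{3r}(a)$. Indeed, its own targets lie in $\mathcal B_{2r}(a)$, its children are centered in $\mathcal B_{r+rs}(a)$, and $r+4rs\le3r$. The claim follows by induction on the difference in depth.

By symmetry, $y_1=0$, so $\Delta_1=0$. For $k\ge2$, charge $\Delta_k$ to the deepest call during which both $y_{k-1}$ and $y_k$ are generated.

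A call of depth $j\ge1$ receives at most $b_j+7\alpha$ charges, each at most $6s^j$. There are at most $(7\alpha)^j$ such calls. The root receives one charge of at most $\|a_{t+1}-a_t\|+6s$ for each pair of consecutive children. Since $6s\le1$, (8) gives
$$
\sum_k\Delta_k^\gamma\le6^{\gamma/2}(7\alpha)^{1-\gamma/2}+7\alpha\sqrt{6s}+\sqrt6\sum_{j\ge1}(b_j+7\alpha)(7\alpha\sqrt s)^j .
$$
From (4), we have $7\alpha\sqrt s\le1/2$ and $b_j+7\alpha=O(\alpha^2j)$. The last two terms are thus $O(\alpha^3\sqrt s)=O(1)$, and (5) follows. ∎

### C. Statement and proof of Lemma 4

**Lemma 4.** *Let $\Phi_k=\log(\omega_d/\operatorname{vol}K_k)$. Then $\Phi_k\ge(k-42\alpha^2)/5$.*

**Proof.** Consider a call of depth $j\ge1$ that has $t\ge1$ own iterations among the first $k$. These iterations are consecutive. Let $K'$ and $K''$ be the localization sets just before the first and the last of them. The set $K''$ meets $\mathcal B_r(a)$, so Lemma 2 gives
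$$(r/2)^d\operatorname{vol}K''\le\operatorname{vol}(K''\cap\mathcal B_{2r}(a))\le(2/3)^{t-1}\operatorname{vol}K'.$$
Let $G$ be the increase of $\Phi$ during these $t$ iterations. Using $d\log(2/r)\le j\alpha$ and $\log(3/2)\ge2/5$, we get
$$t\le1+\tfrac52(G+j\alpha)\le\tfrac52G+3j\alpha.\tag{9}$$

Sum (9) over all such calls. The left sides add up to $k$, and the increases $G$ add up to $\Phi_k$. It remains to bound the terms $3j\alpha$.

By Lemma 3, the calls of depth $1$ contribute at most $21\alpha^2$. The children of a call of depth $j\ge1$ together contribute at most $21\alpha^2(j+1)\le b_j/2$. Such a call completes all $b_j$ own iterations before its first child starts. Hence all calls of depth at least $2$ contribute at most $k/2$.

We conclude that $k\le\frac52\Phi_k+21\alpha^2+k/2$. ∎

### D. Proof of Theorem 2

Point 1 follows from Theorem 1 and the definition of $x_k$. Lemma 2 gives $\epsilon_k\le2\Lambda e^{-\Phi_k/d}$, so point 3 follows from Lemma 4.

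Point 3 of Theorem 1 and (5) bound the length of the sample path by $O(\sqrt\alpha)$. The samples therefore converge to a point $x_\infty$. We can write $x_k=z_{t(k)}$ with $t(k)$ non-decreasing, so the path of the iterates is no longer than that of the samples.

Finally, $\epsilon_k>0$ for all $k$ and $\epsilon_k\to0$, which forces $t(k)\to\infty$. Hence $x_k\to x_\infty$, and $x_\infty$ minimizes $f_0$ over $\Omega\cap\mathcal B$. ∎

### E. Proof of Corollary 1

Let $D_0=\min_i|f_i(x_0)|/L_i$. The ball $\mathcal B_{D_0}(x_0)$ is feasible, so $D_0\le D_*$ and $D_*/D_0=\Lambda$.

Run Algorithm 2 with $D=D_0$. Whenever an iterate of the current run satisfies $\|x_k-x_0\|>D/2$, double $D$ and start again from $x_0$. Always report the best iterate found in any run.

All iterates lie in $\mathcal P$, so a restart requires $D<2D_*$. Consequently, every radius is below $4D_*$, the radii sum to at most $8D_*$, and the number of runs is $J\le3+\log_2\Lambda$. Summing the length bounds of Theorem 2, together with the returns to $x_0$, gives the stated path length.

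Suppose that an iterate satisfies $\|x_k-x_0\|\le D/2$. Let $x^*$ minimize (1), and put $\theta=D/(4D_*)$. Then $x_k+\theta(x^*-x_k)\in\Omega\cap\mathcal B_D(x_0)$, and so
$$f_0(x_k)-f^*\le\frac{4D_*}D\big(f_0(x_k)-f_D^*\big).\tag{10}$$
The last run is infinite. By (10) and Theorem 2, its samples converge to a minimizer of (1).

By (10), once a run has reached $f_0(x_k)-f_D^*\le(\epsilon/4)\|c\|D$, it either restarts or has attained the required accuracy. Apply Theorem 3 to each run with accuracy $\epsilon/4$. Each iteration bound is $O(T)$. The square roots of the smoothness parameters of the runs sum to at most $J+8\sqrt\kappa$. Adding the sample bounds proves the claim. ∎

### F. Proof of Theorem 4

For a convex $G$-Lipschitz function $\varphi$, let
$$E_\gamma\varphi(x)=\min_u\Big\{\varphi(u)+\frac\gamma2\|u-x\|^2\Big\}$$
be its Moreau envelope. It is convex and $G$-Lipschitz, its gradient is $\gamma$-Lipschitz, and the minimum is attained within distance $G/\gamma$ of $x$.

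*Step 1: the instances.* Write $x=(w,h)\in\mathbb R^{d-1}\times\mathbb R$, so that $f_0(x)=h$ and $x_0=(0,1)$. Put $\rho=n^{-1/2}$. For orthonormal vectors $v_1,\dots,v_k\in\mathbb R^{d-1}$ with $k\le n$, define
$$\varphi_k(x)=\max\Big\{0,\ \max_{j\le k}4^{-j}(\rho+h-v_j^\top w)\Big\},\qquad \psi(x)=\max\{0,\|w\|-1\},$$
$$F_k(x)=E_{M/4}\varphi_k(x)+E_1\psi(x)-h .$$
The function $\varphi_k$ is $\frac12$-Lipschitz. Hence $F_k$ is convex and $\frac12\sqrt M$-Lipschitz, and its gradient is $\frac12M$-Lipschitz. Since $0\le\varphi_k(x_0)\le\frac12$, we have $-1\le F_k(x_0)\le-\frac12$.

Every point with $F_k\le0$ has $h\ge0$. If also $h\le1$, then $E_1\psi\le1$, which gives $\|w\|\le5/2$. Thus the constraint $f_1=F_k$ defines a problem in $\mathcal C(d,M)$. Its optimal value is $0$, attained at $(\rho\sum_{j\le k}v_j,\,0)$.

*Step 2: the adversary.* For a sample $z_t=(w_t,h_t)$ with $h_t\ge0$, put $\zeta_t=w_t/(\rho+h_t)$. In particular, $\zeta_0=0$. The adversary starts with $k=1$, the subspace $V=\{0\}$ and any unit vector $v_1$.

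Call a new sample an *exit* if $\operatorname{dist}(\zeta_t,V)>1/4$. At an exit, the adversary replaces $V$ by $V+\operatorname{span}\{\zeta_t\}$. If this is the $n$-th exit, the construction stops. Otherwise, the adversary increases $k$ by one and chooses a unit vector $v_k$ orthogonal to $V$ and to $v_1,\dots,v_{k-1}$. This is possible because $2(k-1)<d-1$. Unless the construction has stopped, each sample is answered according to the current $F_k$.

We check that the answers are consistent. If $z_t$ is answered using $F_k$, then $|v_j^\top\zeta_t|\le1/4$ for all $j\ge k$. For these $j$ and all $(w,h)\in\mathcal B_{\rho/8}(z_t)$,
$$\tfrac12(\rho+h_t)\le\rho+h-v_j^\top w\le\tfrac32(\rho+h_t).\tag{11}$$
On this ball, the $k$-th affine piece therefore dominates all later pieces. Since $2/M\le\rho/16$, all later functions $F_j$ agree with $F_k$ on $\mathcal B_{\rho/16}(z_t)$.

The current $F_k$ is thus consistent with all answers so far. By safety, the next sample is feasible for $F_k$. It has $h\ge0$, so the construction is well defined.

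By (11) and feasibility, every answered sample satisfies
$$h_t\ge E_{M/4}\varphi_k(z_t)\ge4^{-n}\rho/2>3\epsilon.\tag{12}$$
Fix the problem given by the last function $F_k$ constructed. If there are fewer than $n$ exits, then by (12) the method never reaches the required accuracy on this problem. Otherwise, let $z_N$ be the $n$-th exit. No earlier sample is accurate enough, so it suffices to bound $N$ and the path length up to $z_N$.

*Step 3: safety limits each sample.* Just before $z_t$ is chosen, let $C=\operatorname{conv}\{z_0,\dots,z_{t-1}\}$ and
$$\widetilde F=F_k+E_{M/2}\big(\tfrac12\sqrt M\operatorname{dist}(\cdot,C)\big).$$
The added term is nonnegative, and it vanishes on $C$ together with its gradient. So $\widetilde F$ defines a problem in $\mathcal C(d,M)$ that is consistent with all earlier answers. Safety forces $\widetilde F(z_t)\le0$.

Let $u=\operatorname{dist}(z_t,C)$. The added term at $z_t$ is at least $\frac14\min\{Mu^2,\sqrt M\,u\}$, and $F_k(z_t)\ge-h_t$. Therefore
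$$u\le\max\Big\{2\sqrt{h_t/M},\ 4h_t/\sqrt M\Big\}\le\delta(\rho+h_t),\qquad\delta:=\frac4{\sqrt{M\rho}}\le\frac1{32}.$$

Let $v$ be any unit vector for which $\mu:=\max_{t'<t}v^\top\zeta_{t'}\le1$. Note that $\mu\ge0$, since $\zeta_0=0$. The affine function $v^\top w-\mu(\rho+h)$ is $2$-Lipschitz and nonpositive on $C$. Evaluating it at $z_t$ gives
$$v^\top\zeta_t\le\max_{t'<t}v^\top\zeta_{t'}+2\delta.\tag{13}$$

*Step 4: counting samples.* Consider the potential $\Psi=\sum_{t'}\operatorname{dist}(\zeta_{t'},V)^2$, summed over the samples processed so far. It starts at $0$ and is nonnegative. After any update of $V$, each new sample adds at most $1/16$ to it.

At an exit $z_t$, let $v$ be the normalized projection of $\zeta_t$ onto $V^\perp$, taken before $V$ is enlarged. Then $v^\top\zeta_t>1/4$, whereas $v^\top\zeta_{t'}\le1/4$ for all $t'<t$.

Let $R$ be the number of indices $t'<t$ with $v^\top\zeta_{t'}\ge1/8$. Applying (13) successively at these indices and at $t$ gives
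$$\tfrac14<\tfrac18+2\delta(R+1).$$
Since $\delta\le1/32$, it follows that $R\ge1/(32\delta)$. Enlarging $V$ then reduces $\Psi$ by
$$\sum_{t'<t}(v^\top\zeta_{t'})^2\ge\frac R{64}\ge\frac1{2048\,\delta}.$$
After $n$ exits, we have $n/(2048\,\delta)\le N/16$. This is the bound $N\ge n^{3/4}\sqrt M/512$.

*Step 5: path length.* Just before an exit $z_t$, the subspace $V$ contains the $w$-components of $z_0$ and of all earlier exits. On the other hand, $\operatorname{dist}(w_t,V)>(\rho+h_t)/4\ge\rho/4$. Each exit is therefore at distance at least $\rho/4$ from the previous exit, or from $z_0$ in the case of the first. The path up to $z_N$ has length at least $n\rho/4=\sqrt n/4$. ∎
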